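# A Short Proof of the Approximation Capability of Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hammer proved that recurrent networks with a single context neuron approximate every measurable function on sequences of real vectors in probability, and she bounded the number of neurons needed to interpolate finite data. We give a short proof of both statements. It rests on the observation that two monotone neurons implement a stack exactly, so that no linear encoder has to be simulated. No approximation theorem for feedforward networks is used. The same argument shows that two hidden neurons in the recursive part and $p$ in the feedforward part suffice to interpolate $p$ sequences.

**Keywords:** Recurrent neural networks, approximation in probability, interpolation, stack encoding

## 1 Introduction

A recurrent network reads a sequence one entry at a time and keeps what it has read in a state of fixed dimension. Its power can be measured in several ways.

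One may regard the network as a machine which runs for as long as it needs. It can then simulate Turing machines [13], and a fixed network can approximate a continuous function on an interval with an error that vanishes as the running time grows [1]. One may also fix the length of the inputs and ask how wide a network must be to approximate continuous mappings between sequences [14].

Our subject is a third setting, in which the target is an arbitrary measurable function on sequences of all lengths. The basic result is due to Hammer [3](Theorem 3); see [2] for a survey and [4] for networks on trees. It states that a one-dimensional state suffices for approximation in probability, with one hidden layer in the transition function and one in the output function. Moreover, $p$ sequences formed from $b$ different vectors in $\mathbb R^m$ can be mapped to prescribed values in $\mathbb R^n$ using $2bm$ and $np$ neurons in these two layers.

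The proof in [3], the simplest known to us, discretizes the entries and concatenates them as decimal digits by a linear recursion. The available neurons are not linear, so this recursion has to be simulated. The identity is replaced by a difference quotient of the activation function, the affine corrections are moved into the recurrent weights, and the resulting error must stay small up to a chosen length. The output function is supplied by the approximation and interpolation theorems of [6, 7, 15].

We keep Hammer's plan of discretizing, encoding and decoding, as well as her use of steep neurons for the discretization. The simulation, however, can be dropped. We squash the old state into $[0,1]$, add an even integer which names the current entry, and apply the output neuron. If both neurons work on intervals where they are injective, this step can be undone, and so the state determines the entire list of names. Decoding then requires only interpolation at finitely many points, by a function which is continuous at these points.

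The ingredients have a history. Stacks are stored in Cantor sets by Siegelmann and Sontag [13]. Kalinke and Lehmann [8] regard recurrent networks as iterated function systems and give conditions under which they perform stack operations. Our interpolation lemma is a variant, for discontinuous activation functions, of a theorem in Pinkus [11](Theorem 5.1). Its proof uses the device of smoothing and differentiating with respect to a weight, as in Leshno, Lin, Pinkus and Schocken [10]. Our contribution is the short route from these ideas to the whole of Hammer's theorem.

Section 2 fixes the notation. Section 3 contains two lemmas and the proof of the theorem. Section 4 compares the argument with the original one.

## 2 Definition

A **neuron** with activation function $\sigma$ computes a mapping $\mathbf x\mapsto\sigma(\mathbf w\cdot\mathbf x+\theta)$. In a network with **one hidden layer**, the hidden neurons read the inputs and the output neurons read only the hidden neurons. An output is linear if its activation function is the identity.

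**Definition 1** *Write $\Sigma^*$ for the set of finite sequences over a set $\Sigma$, including the empty sequence $[\,]$. For $g:\mathbb R^{m+1}\to\mathbb R$ and $y\in\mathbb R$, define $\tilde g_y:(\mathbb R^m)^*\to\mathbb R$ by*

$$\tilde g_y([\,])=y,\qquad \tilde g_y([\mathbf x_1,\dots,\mathbf x_i])=g\big(\mathbf x_i,\tilde g_y([\mathbf x_1,\dots,\mathbf x_{i-1}])\big).$$

*If $g$ and $h:\mathbb R\to\mathbb R^n$ are feedforward networks, then $h\circ\tilde g_y$ is a **recurrent network** with recursive part $g$, feedforward part $h$ and initial context $y$.*

Three properties of activation functions occur.

- A **squashing function** is a monotone function $\mathbb R\to[0,1]$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$.
- A function is **locally invertible** if it is continuous and injective on some nonempty open interval. This is weaker than the *local linearity* assumed in [3], which asks for a continuous nonzero derivative near some point.
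- A function is **locally Riemann integrable and nonpolynomial** if there is an open interval $U$, possibly $\mathbb R$, such that the function is Riemann integrable on the compact subintervals of $U$ and does not agree almost everywhere on $U$ with a polynomial.

Every squashing function has the third property with $U=\mathbb R$. The words "almost everywhere" are not spelled out in [3]; the example at the end of Section 3 shows that they are needed.

The space $X=(\mathbb R^m)^*$ is the topological disjoint union of the spaces $(\mathbb R^m)^i$, $i\ge0$. It is a Polish space, and we equip it with its Borel sets. A class of networks **approximates** $f:X\to\mathbb R^n$ **in probability** if, for every probability measure $P$ on $X$ and all $\epsilon,\delta\in(0,1)$, some network in the class is within $\epsilon$ of $f$ outside a Borel set of probability less than $\delta$.

We use three textbook facts.

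- *Lusin's theorem* [9](Theorem 17.12). If $P$ is a Borel probability measure on a Polish space $X$, $f:X\to\mathbb R^n$ is measurable and $\delta>0$, then there is a compact set $K$ with $P(X\setminus K)<\delta$ such that $f|_K$ is continuous.
- A Riemann integrable function on a compact interval is bounded, and it is continuous almost everywhere [12](Theorem 11.33).
- Let $\tau$ be locally integrable on an open interval $U$ and let $k\ge0$. If $\int_U\tau\varphi^{(k)}=0$ for every smooth $\varphi$ with compact support in $U$, then $\tau$ agrees almost everywhere on $U$ with a polynomial [5](Section 3.1).

## 3 Approximation in probability

Throughout, $\rho$ is a locally invertible squashing function, $\sigma$ is locally invertible, and $\tau$ is squashing or, more generally, locally Riemann integrable and nonpolynomial.

We begin with the recursive part. Fix $a<a'$ such that $\sigma$ is continuous and injective on $[a,a']$. The states will lie in the compact interval $J=\sigma([a,a'])$, and the initial context is $y=\sigma(a)$. Given $M>0$, choose two neurons:

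- $u=\sigma\circ\ell$, where $\ell$ is the increasing affine mapping of $[-1,M+1]$ onto $[a,a']$. Thus $u$ is continuous and injective on $[-1,M+1]$, and $u(-1)=y$.
- $r(z)=\rho(\alpha z+\beta)$, scaled and shifted so that $r$ is continuous and injective on $J$.

For any function $c:\mathbb R^m\to[0,M]$ put

$$g_c(\mathbf x,z)=u\big(c(\mathbf x)+r(z)\big),\tag{1}$$

and let $E_c:X\to\mathbb R$ be the mapping induced by $g_c$ and $y$ as in Definition 1. If $c$ is a linear combination of $N$ neurons with activation $\rho$, then $g_c$ is a network with one hidden layer of $N+1$ such neurons and output activation $\sigma$. For $s=[\mathbf x_1,\dots,\mathbf x_i]$ we write $c(s)=[c(\mathbf x_1),\dots,c(\mathbf x_i)]$.

**Lemma 2**

*(a) Let $\Sigma\subset\mathbb R^m$, and suppose that distinct values of $c$ on $\Sigma$ differ by more than $1$. Then for $s,s'\in\Sigma^*$ we have $E_c(s)=E_c(s')$ if and only if $c(s)=c(s')$.*

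*(b) If functions $c_k:\mathbb R^m\to[0,M]$ converge pointwise to $c$, then $E_{c_k}$ converges pointwise to $E_c$.*

**Proof:** Since $0\le r\le1$, the argument of $u$ in (1) lies in $[0,M+1]$. Hence all states lie in $J$, and only the empty sequence has the state $y=u(-1)$.

(a) By (1), $c(s)$ determines $E_c(s)$. Conversely, let $E_c(s)=E_c(s')$. If one sequence is empty, so is the other. Otherwise let $\mathbf x,\mathbf x'$ be their last entries and $z,z'\in J$ the states before these entries are read. Injectivity of $u$ gives

$$c(\mathbf x)-c(\mathbf x')=r(z')-r(z)\in[-1,1].$$

Thus $c(\mathbf x)=c(\mathbf x')$, and then $z=z'$ by injectivity of $r$. Induction on the length yields $c(s)=c(s')$.

(b) This follows by induction on the length from the continuity of $u$ on $[0,M+1]$ and of $r$ on $J$. $\square$

The second lemma provides the feedforward part.

**Lemma 3** *For distinct $t_1,\dots,t_p\in\mathbb R$ and any $\mathbf v_1,\dots,\mathbf v_p\in\mathbb R^n$ there is a network*

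$$h(t)=\sum_{j=1}^p\mathbf a_j\,\tau(w_jt+\theta_j),\qquad \mathbf a_j\in\mathbb R^n,$$

*which is continuous at each $t_i$ and satisfies $h(t_i)=\mathbf v_i$.*

**Proof:** Call $(w,\theta)$ admissible if $\tau$ is continuous at all $p$ points $wt_i+\theta$. It suffices to show that the vectors $(\tau(wt_i+\theta))_{i\le p}$ with admissible $(w,\theta)$ span $\mathbb R^p$. We can then select a basis among them and solve for the $\mathbf a_j$.

Suppose that $\lambda\ne0$ is orthogonal to all these vectors. Let $U$ be the interval in the assumption on $\tau$, and let $\varphi$ be smooth with compact support in $U$. For each $w$ near $0$, the pair $(w,\theta)$ is admissible for almost every $\theta$ in this support. Therefore

$$0=\int\varphi(\theta)\sum_i\lambda_i\tau(wt_i+\theta)\,d\theta=\sum_i\lambda_i\int_U\tau(t)\,\varphi(t-wt_i)\,dt .$$

Differentiating $k$ times at $w=0$ gives

$$\Big(\sum_i\lambda_it_i^k\Big)\int_U\tau\varphi^{(k)}=0 .$$

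The Vandermonde matrix of the $t_i$ is invertible, so the first factor is nonzero for some $k<p$ which does not depend on $\varphi$. Hence $\tau$ agrees almost everywhere on $U$ with a polynomial, a contradiction. $\square$

The two halves of Hammer's theorem now correspond to two choices of $c$.

**Theorem 4** *Consider the recurrent networks $h\circ\tilde g_y$ in which $g:\mathbb R^{m+1}\to\mathbb R$ has one hidden layer with activation $\rho$ and an output with activation $\sigma$, and $h:\mathbb R\to\mathbb R^n$ has one hidden layer with activation $\tau$ and linear outputs. Here $y$ is the value fixed above, which depends only on $\sigma$.*

*(i) Any values in $\mathbb R^n$ on $p$ distinct sequences can be interpolated exactly with two hidden neurons in $g$ and $p$ hidden neurons in $h$.*

*(ii) These networks approximate every measurable function $f:(\mathbb R^m)^*\to\mathbb R^n$ in probability.*

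**Proof:** (i) Let $\Sigma$ be the finite set of entries of the sequences. Any $\mathbf w$ outside finitely many hyperplanes makes $\mathbf x\mapsto\mathbf w\cdot\mathbf x$ injective on $\Sigma$. After scaling $\mathbf w$ and choosing a suitable $\theta$, the neuron $\rho(\mathbf w\cdot\mathbf x+\theta)$ is injective on $\Sigma$ as well. Put $c(\mathbf x)=M\rho(\mathbf w\cdot\mathbf x+\theta)$, with $M$ so large that the values on $\Sigma$ are more than $1$ apart. Then $g_c$ has two hidden neurons, and $E_c$ is injective on $\Sigma^*$ by Lemma 2(a). Lemma 3, applied to the states of the $p$ sequences, gives $h$.

(ii) We first solve the problem with hard thresholds in $c$ and then replace them by neurons.

Given $P$, $\epsilon$ and $\delta$, take $K$ from Lusin's theorem. By compactness, the sequences in $K$ have bounded length and their entries lie in a cube $[-B,B]^m$. By uniform continuity there is $\gamma>0$ such that $|f(s)-f(s')|\le\epsilon/2$ whenever $s,s'\in K$ have equal length and their corresponding coordinates differ by at most $\gamma$.

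List all tests "$x_i>q$" with $i\le m$ and $q\in\gamma\mathbb Z\cap[-B,B]$ as "$x_{i_j}>q_j$", $j=1,\dots,N$. Put $M=2^{N+1}$ and

$$c(\mathbf x)=\sum_{j=1}^N2^j\,1_{\{x_{i_j}>q_j\}} .$$

The value $c(\mathbf x)$ is an even integer which records the outcome of every test. So two points of the cube with the same value differ by at most $\gamma$ in each coordinate. By Lemma 2(a), $E_c$ takes only finitely many values $t_1,\dots,t_p$ on $K$, and sequences in $K$ with the same state have images under $f$ at most $\epsilon/2$ apart. Pick $s_i\in K$ with $E_c(s_i)=t_i$, and take $h$ from Lemma 3 with $h(t_i)=f(s_i)$. Then

$$|h(E_c(s))-f(s)|\le\epsilon/2\qquad\text{for all }s\in K.\tag{2}$$

By continuity at the $t_i$, there is $\eta>0$ such that $|h(t)-h(t_i)|\le\epsilon/2$ whenever $|t-t_i|\le\eta$.

Now let

$$c_k(\mathbf x)=\sum_{j=1}^N2^j\rho\big(k^2(x_{i_j}-q_j)-k\big)\in[0,M].$$

Each $h\circ E_{c_k}$ is a network of the required form. As $k\to\infty$, the argument of $\rho$ tends to $+\infty$ if $x_{i_j}>q_j$ and to $-\infty$ otherwise. Thus $c_k\to c$ everywhere. By Lemma 2(b), the Borel functions $E_{c_k}$ converge to $E_c$ pointwise, and hence in probability. For large $k$ the Borel set

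$$(X\setminus K)\cup\{s:|E_{c_k}(s)-E_c(s)|>\eta\}$$

therefore has probability less than $\delta$. Outside this set, (2) and the choice of $\eta$ give $|h(E_{c_k}(s))-f(s)|\le\epsilon$. $\square$

This contains [3](Theorem 3) with its bounds. Local linearity implies local invertibility, $p\le np$, and $2\le2bm$ if the data contain $b\ge1$ different entries. If $b=0$, only the empty sequence occurs, so $g$ is never evaluated and needs no hidden neurons.

It remains to justify our reading of the word "nonpolynomial".

**Example:** Let $\tau$ be the indicator function of $\{0\}$. It is Riemann integrable and is not a polynomial, but it vanishes almost everywhere. Let $m=n=1$, and let $\rho=\sigma$ be the logistic function. Every $h$ is constant outside a finite set. Every mapping $x\mapsto g(x,y)$ is real analytic, so it is constant or takes each value only finitely often on $[0,1]$. Hence every network is almost surely constant on the sequences $[x]$ with $x$ uniformly distributed in $[0,1]$, and $f([x])=x$ cannot be approximated. $\square$

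## 4 Conclusion

Hammer's theorem follows from the single recursion (1) together with interpolation at finitely many points. The following parts of the original proof are no longer needed.

- The decimal encoder, its simulation by difference quotients, and the accompanying change of weights and initial context are replaced by the one displayed equation in the proof of Lemma 2. The encoding is exact for all lengths at once and uses no derivatives.
- The grid does not have to be adapted to the measure, and no neighborhood of its boundaries has to be discarded, because $c_k$ converges at every point.
- The feedforward approximation and interpolation theorems are replaced by Lusin's theorem and Lemma 3. That lemma is proved above and serves both classes of activation functions and both halves of the theorem.

As a by-product, the recursive part used for interpolation has a fixed size, and its weights depend only on the set of entries. Like the construction in [3], ours assumes exact real arithmetic and gives no a priori bound on the weights.
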